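\documentclass[aps,prd,onecolumn,notitlepage,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}_r}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dist}{\textsc{Dist}}
\newcommand{\rs}{\rho_\star}
\newcommand{\As}{A_\star}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\bk}[2]{\langle #1|#2\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Provable quantum state tomography in subquadratic time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A low-rank state of $n$ qubits is determined by roughly $2^n$ random Pauli expectation values, and its description is about as long. The known provable reconstruction methods for such data nevertheless take at least $4^n$ operations, even for a pure state. We show that this quadratic cost can be avoided. Given $O(rn^62^n)$ uniformly random Pauli expectation values of any state of rank $r$, a projected factored gradient method converges globally, at a linear rate, down to the noise level. It reaches accuracy $\varepsilon$ in $O(r^2\,3.4^n\log(1/\varepsilon))$ operations, initialization included, whatever the spectrum of the state. The new ingredient is an exact deterministic algorithm that evaluates an arbitrary list of $m$ Pauli observables on a vector, or applies a linear combination of them, in $O((m+2^n)\,1.7^n)$ operations. The measurements therefore need no special design. A variant has base $3.51$ in place of $3.4$ and uses memory linear in the data.
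\end{abstract}

\maketitle

\section{Introduction}

Before a quantum device can be trusted, one has to find out which states it actually prepares. Quantum state tomography (QST) does this at two costs, both exponential in the number $n$ of qubits: $(i)$ the amount of data, and $(ii)$ the classical computation that turns the data into an estimate.

For states of small rank $r$ in dimension $d=2^n$, compressed sensing has essentially settled how many observables are needed. The expectation values of $rd\cdot\mathrm{poly}(n)$ random Pauli observables suffice \cite{glfbe,gross,liu}. The first estimators for such data were convex programs, which repeatedly diagonalize $d\times d$ matrices. Kyrillidis, Kalev, Park, Bhojanapalli, Caramanis and Sanghavi \cite{source} replaced them by Projected Factored Gradient Descent (\texttt{ProjFGD}), which updates a $d\times r$ factor of the state. Their main theorem gives linear convergence near the solution. Later work has reduced the number of iterations and weakened the assumptions \cite{mifgd,rgd,qin,chy}.

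The dependence on the dimension, however, has stayed at $d^2$. There are at least $d$ observables, and evaluating one of them on the current estimate takes $d$ operations. Fast transforms share work between observables that flip the same qubits, but a random list contains $\Omega(d)$ different flip patterns. As a result, a single gradient costs as much as writing down the whole density matrix, although the input and the output both have size close to $rd$.

In this work we go below $d^2$, with the same measurements and the same objective as in \cite{source}. We first show that the gradient can be computed \emph{exactly} in subquadratic time, for every list of Pauli observables of this length (Theorem~\ref{thm:pauli}). We then strengthen the main theorem of \cite{source} to a global guarantee, with noise, in which every iteration costs
\[
O(r^2\,3.4^n)=O(r^2d^{1.766})
\]
operations (Theorem~\ref{thm:main}). To our knowledge, no reconstruction algorithm for uniformly random Pauli expectation values was known to run in time $d^{2-c}$ for a constant $c>0$, even for $r=1$. The convergence arguments follow known lines, which we credit in Section~\ref{sec:related}. What is new is the running time.

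\section{Quantum state tomography setup}\label{sec:setup}

A Pauli observable is a tensor product of $n$ letters from $\{I,X,Y,Z\}$. Its \emph{weight} is the number of letters other than $I$. For a list $P_1,\dots,P_m$, the sensing map on Hermitian matrices and its adjoint are
\[
\M(\rho)_i=\sqrt{d/m}\,\Tr(P_i\rho),\qquad \M^\dagger(w)=\sqrt{d/m}\,\sum_{i=1}^m w_iP_i .
\]
We observe $y=\M(\rs)+e$. The error $e\in\mathbb{R}^m$ is arbitrary, and the unknown $\rs$ lies in
\[
\D=\{\rho\succeq0:\ \Tr\rho\le1,\ \operatorname{rank}\rho\le r\},\qquad 4r\le d .
\]

\begin{definition}[Restricted isometry property]
The constant $\delta_s$ is the least $\delta$ such that $(1-\delta)\|W\|_F^2\le\|\M(W)\|_2^2\le(1+\delta)\|W\|_F^2$ for all Hermitian $W$ of rank at most $s$.
\end{definition}

We use one published result on random measurements. Liu \cite{liu} proved that for each fixed $\delta\in(0,1)$ and each sufficiently large constant $C$, a list of $m=Cs\,n^62^n$ independent uniform Pauli observables has $\delta_s\le\delta$, except with probability exponentially small in $\delta^2C$.

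Write $\sigma_1(W)\ge\sigma_2(W)\ge\cdots$ for singular values, and let $\|W\|_{(s)}=(\sum_{j\le s}\sigma_j(W)^2)^{1/2}$. We measure the noise by
\[
\nu=\|\M^\dagger(e)\|_{(2r)}\le\sqrt{1+\delta_{2r}}\,\|e\|_2 .
\]
States that are only approximately of low rank fit this setting: take $\rs$ to be the best rank-$r$ approximation, and add the measurements of the remainder to $e$.

An \emph{operation} is an arithmetic operation on complex numbers, or a random-access machine instruction on words of $O(n+\log m)$ bits. The symbol $\Ot$ hides factors polynomial in $n$. Outside Theorem~\ref{thm:pauli} we also use the usual conventions of numerical linear algebra: square roots and Gaussian samples have unit cost, and diagonalizing a $2r\times2r$ Hermitian matrix costs $O(r^3)$.

\section{Subquadratic Projected Factored Gradient Descent algorithm}

\emph{Optimization criterion:} Let $f(\rho)=\frac12\|\M(\rho)-y\|_2^2$, so that $\nabla f(\rho)=\M^\dagger(\M(\rho)-y)$. The program of \cite{source} minimizes $f(AA^\dagger)$ over the ball $\mathcal{C}=\{A\in\C^{d\times r}:\|A\|_F\le1\}$. The projection onto this ball is $\Pi_{\mathcal C}(A)=A/\max\{1,\|A\|_F\}$. Fix a factorization $\rs=\As\As^\dagger$ with $\As\in\C^{d\times r}$.

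\begin{definition}
$\dist(A,\As)$ is the minimum of $\|A-\As R\|_F$ over $r\times r$ unitary matrices $R$.
\end{definition}

\emph{The algorithm:} Algorithm~\ref{alg} has two loops. The first starts from zero and serves as the initialization. The second is the \texttt{ProjFGD} iteration, unchanged. Throughout, $\rho_t=A_tA_t^\dagger$. No $d\times d$ matrix is ever formed; such matrices are only applied to vectors.

\begin{algorithm}[H]
\caption{Subquadratic \texttt{ProjFGD}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} observables $P_1,\dots,P_m$, data $y$, rank $r$, iteration counts $T_0\le T$.
\STATE Set $A_0=0$.
\FOR{$t=0$ to $T_0-1$}
\STATE Let $B=\rho_t-\nabla f(\rho_t)$. Draw a fresh standard complex Gaussian $\Omega\in\C^{d\times2r}$.
\STATE Find $Q\in\C^{d\times2r}$ with orthonormal columns whose range contains that of $B^{4n+2}\Omega$.
\STATE Obtain $A_{t+1}$ from $Q$ and $Q^\dagger BQ$ by \eqref{eq:ritz}.
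\ENDFOR
\FOR{$t=T_0$ to $T-1$}
\STATE $A_{t+1}=\Pi_{\mathcal C}\big(A_t-\eta\nabla f(\rho_t)A_t\big)$, where $\eta=1/(20\,\sigma_1(\rho_{T_0}))$.
\ENDFOR
\STATE \textbf{Output:} $A_T$.
\end{algorithmic}
\end{algorithm}

\subsection{Gradient evaluation}

The algorithm touches the observables only through the two products
\begin{equation}\label{eq:products}
(\phi,\psi)\longmapsto\big(\phi^\dagger P_i\psi\big)_{i=1}^m,\qquad
(w,\psi)\longmapsto\sum_{i=1}^m w_iP_i\psi ,
\end{equation}
where $\phi,\psi\in\C^d$ and $w\in\C^m$. Term by term, each costs about $m2^n$ operations. Define
\[
\lambda=2^{13/25}(5/4)^{3/4}<1.696,\qquad \lambda'=4\cdot3^{-3/4}<1.755 .
\]

\begin{theorem}[Fast Pauli products]\label{thm:pauli}
For every list of $m$ Pauli observables on $n$ qubits, both products in \eqref{eq:products} can be computed exactly and deterministically, all preprocessing included,
\begin{enumerate}
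\item[(a)] in $\Ot((m+2^n)\lambda^n)$ operations, or
\item[(b)] in $\Ot((m+2^n)\lambda'^{\,n})$ operations, storing only $O(m+2^n)$ numbers.
\end{enumerate}
If the input vectors have Gaussian integer entries of at most $L$ bits, then both algorithms only handle numbers of $O(L+n+\log m)$ bits.
\end{theorem}

The last sentence shows that the saving holds in bit operations as well, so it does not rely on unit-cost arithmetic with very long numbers.

The idea of part (a) is as follows. A Pauli observable equals $(-1)^N$, where $N$ counts the qubits in its support that are found in the eigenstate $-1$. Almost all eigenvalues of $N$ lie in a central window, on which $(-1)^N$ agrees with a polynomial in $N$ of degree about $0.48n$. This gives
\begin{equation}\label{eq:idea}
P=(\text{a combination of low-weight Pauli observables})+(\text{a matrix of low rank}).
\end{equation}
The low-weight observables are the same for the whole list, so we evaluate them once. The low-rank part is diagonal in a product basis that depends on $P$, and changing to that basis would again cost $2^n$ operations per observable. We avoid this with two shared tables, which hold the overlaps of the vector with $3^n$ product states each. The few amplitudes needed for any one $P$ can be recovered from these tables at polynomial cost per amplitude. The proof is in Appendix~\ref{app:theory}.

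\subsection{Initialization}

Fast gradients alone are not enough, since the initialization of \cite{source} diagonalizes a $d\times d$ matrix. Its guarantee also requires $\delta_{4r}=O(r^{-1}\tau^{-4})$, where $\tau=\sigma_1(\rs)/\sigma_r(\rs)$. We use approximate singular value projection \cite{svp,rsvp} instead, which needs only matrix--vector products.

Let $\mu_1\ge\dots\ge\mu_r$ be the $r$ largest eigenvalues of $Q^\dagger BQ$, with orthonormal eigenvectors $u_1,\dots,u_r$. Put
\begin{equation}\label{eq:ritz}
A_{t+1}=Q\,[\sqrt{p_1}\,u_1,\dots,\sqrt{p_r}\,u_r],\qquad p_j=\max\{\mu_j-\theta,0\},
\end{equation}
where $\theta\ge0$ is the least number for which $\sum_jp_j\le1$. The following lemma is proved in Appendix~\ref{app:init}.

\begin{lemma}\label{lem:init}
Let $\rho_t\in\D$. One pass through the first loop gives $\rho_{t+1}\in\D$, and with probability at least $1-4^{-n}$ over $\Omega$,
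\[
\|\rho_{t+1}-\rs\|_F\le11\big(\delta_{4r}\|\rho_t-\rs\|_F+\nu\big).
\]
\end{lemma}

\subsection{Step size selection and theoretical guarantees}

The first loop uses step size one. The step size of the second loop is read off from the output of the first, since $\sigma_1(\rho_{T_0})=p_1$. With these choices we obtain our main result.

\begin{theorem}[Global convergence in subquadratic time]\label{thm:main}
Fix $\rs\in\D$, an error vector $e$, and any list of Pauli observables with $\delta_{4r}\le1/25$. With probability at least $1-T_04^{-n}$ over its own randomness, Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(i)] For $0\le t\le T_0$,
\[
\|\rho_t-\rs\|_F\le2^{-t}+20\nu .
\]
\item[(ii)] Suppose that $\rs$ has rank $r$, that $\nu\le\sigma_r(\rs)/200$, and that $T_0\ge\log_2(16/\sigma_r(\rs))$. Then for $T_0\le t\le T$,
\[
\dist(A_t,\As)^2\le\Big(1-\frac1{120\,\tau}\Big)^{t-T_0}\frac{\sigma_r(\rs)}{25}+\frac{12\,\nu^2}{\sigma_r(\rs)} .
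\]
\item[(iii)] Each iteration of either loop takes $\Ot(rm\lambda^n)$ operations. Alternatively, it takes $\Ot(rm\lambda'^{\,n})$ operations and stores $O(m)$ numbers.
\end{enumerate}
\end{theorem}

The noise term cannot be dropped, because the error $e=\M(\rho'-\rs)$ makes $\rs$ indistinguishable from another state $\rho'$. Part (i) involves no condition number, so the first loop is already a complete estimator. The second loop is deterministic, and its iterations use fewer of the products \eqref{eq:products} by a factor of order $n$.

\begin{corollary}\label{cor}
Draw $m=Crn^62^n$ independent uniform Pauli observables, where $C$ is a large constant. With high probability the list has the following property. For every state $\rs$ of rank at most $r$, every error $e$ and every $\varepsilon\in(0,1/2]$, Algorithm~\ref{alg} with $T=T_0=\lceil\log_2(1/\varepsilon)\rceil$ achieves $\|\rho_T-\rs\|_F\le\varepsilon+20\nu$, with probability at least $1-T4^{-n}$, in
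\[
O\big(r^2\,3.4^n\log(1/\varepsilon)\big)
\]
operations. With storage for only $O(m)$ numbers, the same holds with $3.51$ in place of $3.4$.
\end{corollary}

\begin{proof}
Liu's theorem gives $\delta_{4r}\le1/25$. Apply parts (i) and (iii). The strict inequalities $2\lambda<3.4$ and $2\lambda'<3.51$ absorb the factors polynomial in $n$.
\end{proof}

Table~\ref{tab} compares these bounds with earlier ones. For every $r$, an iteration is cheaper than term-by-term evaluation by a factor $d^{0.238}$. For $r\le1.08^n$, its cost is exponentially smaller than the number of entries of $\rs$.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Method & Iterations & Operations per iteration & Case $r=1$, $m=\Ot(d)$\\
\midrule
\texttt{ProjFGD} \cite{source} & $O(\tau\log\frac1\varepsilon)$ & $O(rmd)$ & $\Ot(4^n)$\\
\texttt{MiFGD} \cite{mifgd} & $O(\sqrt\tau\log\frac1\varepsilon)$ & $O(rmd)$ & $\Ot(4^n)$\\
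Riemannian descent \cite{rgd,chy} & $O(\log\frac1\varepsilon)$ & $O(rmd)$ & $\Ot(4^n)$\\
This work, linear memory & $O(\log\frac1\varepsilon)$ & $O(rmd^{0.812})$ & $O(3.51^n)$\\
This work & $O(\log\frac1\varepsilon)$ & $O(rmd^{0.762})$ & $O(3.4^n)$\\
\bottomrule
\end{tabular}
\caption{Reconstruction from random Pauli expectation values. The first three rows are as tabulated in \cite[Table 1]{chy}.}\label{tab}
\end{table}

\section{Related work}\label{sec:related}

We concentrate on results that bear on the running time.

Kyrillidis \emph{et al.}\ \cite{source} prove that \texttt{ProjFGD} contracts by a factor $1-\Omega(1/\tau)$ per step within distance $O(\sigma_r(\As)/\tau)$ of the solution. Kim \emph{et al.}\ \cite{mifgd} add momentum. Hsu \emph{et al.}\ \cite{rgd} obtain a rate independent of $\tau$ by Riemannian descent, and Cai, Huang and You \cite{chy} extend that approach to quantized data. Qin \emph{et al.}\ \cite{qin} analyze factored descent under shot noise. The iterations of all these methods access the observables through \eqref{eq:products}. Since Theorem~\ref{thm:pauli} is exact, it speeds them up without changing their iterates or their guarantees. The stochastic method of \cite{sgd} has cheaper steps, but it spends at least $d$ operations on each observable that it processes.

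St\"oger and Zhu \cite{sz}, and Li and Huang \cite{lh}, bring the sample complexity of factored methods down to linear in the rank. They treat Gaussian measurements, for which a single sensing matrix already has $d^2$ entries.

Our first loop is singular value projection \cite{svp}, with the trace constraint handled as in \cite{simplex} and the eigenspace found by the randomized power scheme of \cite{hmt}. Becker, Cevher and Kyrillidis \cite{rsvp} proposed randomized projections for QST, and Hegde, Indyk and Schmidt \cite{his} give a general theory of approximate projections. Running projection steps before factored descent is due to Tu \emph{et al.}\ \cite{tu}, whose local argument we adapt. We include proofs in order to have explicit statements for the complex, trace-constrained and noisy setting.

The fast Walsh--Hadamard transform evaluates all observables with a common flip pattern in $O(n2^n)$ operations, and hence all $4^n$ observables in $O(n4^n)$ \cite{georges,xiao,sierant}. On a random list of at least $2^n$ observables, this method still costs order $n4^n$.

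Grewal \emph{et al.}\ \cite{grewal} learn a \emph{pure} state to infidelity $\varepsilon$ in time nearly linear in $2^n/\varepsilon$. They use the full $n$-bit outcomes of product-basis measurements chosen for their algorithm. The fast method of Brand\~ao, Kueng and Stilck Fran\c{c}a \cite{bkf} also uses basis measurements. Neither applies to a given list of Pauli expectation values.

The interpolation behind \eqref{eq:idea} comes from the proof by Alman and Williams \cite{aw} that the Walsh--Hadamard matrix is a low-rank matrix plus a sparse one. Theorem~\ref{thm:pauli}(b) combines a decomposition of this kind, in the translation-invariant form used by Dvir and Liu \cite{dl}, with fast convolution. Part (a) interpolates in all three Pauli bases. Alman and Rao \cite{ar} used such decompositions to improve the constant factor of the fast transform. Alman and Vassilevska Williams \cite{av} compute selected entries of a thin matrix product faster than the full product can be written. That goal is analogous to ours, but the table of all Pauli expectation values is naturally a product of two $d\times d$ matrices, and we cannot afford to form either factor.

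We also use three standard tools: covering low-weight observables by few product bases \cite{cw,hkp}, restricting a tensor-product transform to a downward-closed set \cite{bhkk}, and the transposition principle \cite{bcs}.

\section{Summary and conclusions}

A low-rank state can be reconstructed from uniformly random Pauli expectation values in less time than it takes to write its density matrix. The guarantee is global and stable under noise, and it holds for the measurement model of \cite{source} as it stands.

The result has limits. It is asymptotic, and we make no claim of a speed-up at present-day qubit numbers. The interpolation coefficients are exponentially large, so an implementation should carry $O(n)$ extra bits. Finally, the bound concerns the classical computation only. Estimating the expectation values by two-outcome Pauli measurements still takes about $d^2$ copies of the state \cite{fgle}.

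We have no reason to think that the base $3.4$ is optimal. The size of the input gives the lower bound $2$, and it is open whether \eqref{eq:products} can be computed in time $(m+d)d^{o(1)}$. It would also be useful to reduce the factor $r^2$, and to treat product observables other than Pauli strings.

\appendix

\section{Theory}\label{app:theory}

\noindent\textbf{Notation.} We write $\ip{U}{W}=\Tr(U^\dagger W)$, $\|W\|=\sigma_1(W)$ and $\ii=\sqrt{-1}$. For $v\in\{0,1\}^n$ and $S\subseteq[n]$, let $|v|$ be the number of ones in $v$, and $|v_S|$ the number of ones in the positions $S$. A number is \emph{$N$-bit dyadic} if it lies in $2^{-N}\mathbb{Z}[\ii]$ and has modulus at most $2^N$.

\subsection{Problem generalization, notation and definitions}

A \emph{linear circuit} is a directed acyclic graph with complex weights on its edges. Each non-input node holds the weighted sum of its predecessors. The size of the circuit is its number of nodes and edges. An entry of the matrix it computes is the sum, over all paths from the given input to the given output, of the product of the weights on the path. Reversing all edges therefore gives a circuit of the same size for the transposed matrix.

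We will use the following fact several times. The $n$th tensor power of a $2\times2$ matrix, or any tensor product of $n$ such matrices, has a circuit of size $O(n2^n)$, obtained by applying one factor at a time. For $3\times2$ factors the size is $O(n3^n)$. These circuits have depth $n$ and in-degree at most two.

Let $\Gamma=\{X,Y,Z\}$. For $s\in\Gamma$ and $b\in\{0,1\}$, let $\ket{s,b}$ be the following unit eigenvector of $s$ with eigenvalue $(-1)^b$:
\[
\ket{Z,0}=\binom10,\quad \ket{Z,1}=\binom01,\quad
\ket{X,b}=\frac{1+\ii}2\binom{1}{(-1)^b},\quad
\ket{Y,b}=\frac{1+\ii}2\binom{1}{(-1)^b\,\ii}.
\]
The phases make all entries dyadic. For a word $c\in\Gamma^n$ and $v\in\{0,1\}^n$, put $\ket{c,v}=\bigotimes_j\ket{c_j,v_j}$. Let $P_{c,S}$ be the observable with letter $c_j$ at each $j\in S$ and $I$ elsewhere. Every Pauli observable has this form, and
\begin{equation}\label{eq:spectral}
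P_{c,S}=\sum_{v\in\{0,1\}^n}(-1)^{|v_S|}\ket{c,v}\bra{c,v}.
\end{equation}

For integers $a$ and $k\ge0$, define the polynomial
\begin{equation}\label{eq:newton}
g_{a,k}(l)=(-1)^a\sum_{j=0}^k(-2)^j\binom{l-a}{j}.
\end{equation}
It has degree at most $k$ and takes integer values at integers. By the binomial theorem,
\[
g_{a,k}(l)=(-1)^l\qquad\text{for } l=a,a+1,\dots,a+k .
\]
Since $|\binom{z}{j}|\le2^{|z|+j}$ for every integer $z$, we have $|g_{a,k}(l)|\le2^{O(n)}$ whenever $|a|,k,|l|\le n$.

\subsection{Generalized theorem}

\begin{theorem}\label{thm:circuit}
Given Pauli observables $P_1,\dots,P_m$ and $\psi\in\C^d$, one can construct, deterministically and in $\Ot((m+2^n)\lambda^n)$ operations, a linear circuit for the map $\bar\phi\mapsto(\phi^\dagger P_i\psi)_{i=1}^m$.
\end{theorem}

The matrix of this map has rows $(P_i\psi)^\top$, so its transpose sends $w$ to $\sum_iw_iP_i\psi$. Running the circuit forwards and backwards therefore gives the two products of Theorem~\ref{thm:pauli}(a). We check the bit lengths at the end of the next subsection.

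\subsection{Proof of Theorem~\ref{thm:circuit}}

Set $k=\lceil12n/25\rceil$. For $S\subseteq[n]$, let
\[
V_S=\big\{v\in\{0,1\}^n:\ |v_S|<(|S|-k)/2\big\},
\]
and let $\overline V_S$ be the set of bitwise complements of the members of $V_S$. These two sets are disjoint. We need three lemmas, which are proved in the subsections that follow. All circuits have input $\bar\phi$.

\begin{lemma}[Splitting]\label{lem:split}
Let $|S|=p\le3n/4$. Then $|V_S|\le\lambda^n$, and for every $c\in\Gamma^n$,
\begin{equation}\label{eq:split}
P_{c,S}=\sum_{J\subseteq S,\ |J|\le k}\alpha_{p,|J|}\,P_{c,J}
+\sum_{v\in V_S\cup\overline V_S}\beta_{p,|v_S|}\,\ket{c,v}\bra{c,v}.
\end{equation}
The coefficients $\alpha_{p,j}$ and $\beta_{p,l}$ are $O(n)$-bit dyadic and computable in time polynomial in $n$.
\end{lemma}

\begin{lemma}[Low-weight table]\label{lem:table}
Given $\psi$, one can construct in $\Ot(2^n3^k)$ operations a circuit that has a node holding $\phi^\dagger P\psi$ for every Pauli observable $P$ of weight at most $k$. The node for a given $P$ can then be located in $O(n)$ operations.
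\end{lemma}

\begin{lemma}[Amplitudes]\label{lem:amp}
One can construct in $\Ot(3^n)$ operations a circuit with the following property. For any $c$ and $S$, it can be extended in $\Ot(1+|V_S|)$ operations by nodes holding $\bk{\phi}{c,v}$ for all $v\in V_S\cup\overline V_S$.
\end{lemma}

We first reduce the weights. Let $s\in\{I,X,Y,Z\}$ be a most frequent letter of $P_i$. It occurs at least $n/4$ times, so
\[
P_i=\omega_i\,P_i'\,s^{\otimes n},\qquad \omega_i\in\{\pm1,\pm\ii\},
\]
where $P_i'$ is a Pauli observable of weight at most $3n/4$. Split the list into four parts according to $s$. In each part, replace $\psi$ by $s^{\otimes n}\psi$ and $P_i$ by $P_i'$, and multiply the edges entering the $i$th output by $\omega_i$. We may therefore assume that all weights are at most $3n/4$.

Build the circuits of Lemmas~\ref{lem:table} and~\ref{lem:amp} once. Extend the second for each observable $P_i=P_{c,S}$ in the list. Running the extended circuit on the input $\bar\psi$ and conjugating gives the numbers $\bk{c,v}{\psi}$. Now create the $i$th output node, which by \eqref{eq:split} holds
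\[
\phi^\dagger P_i\psi=\sum_{J\subseteq S,\ |J|\le k}\alpha_{p,|J|}\,\big[\phi^\dagger P_{c,J}\psi\big]
+\sum_{v\in V_S\cup\overline V_S}\beta_{p,|v_S|}\bk{c,v}{\psi}\,\big[\bk{\phi}{c,v}\big].
\]
The quantities in square brackets are existing nodes, and their coefficients are the new edge weights. The first sum has at most $2^{3n/4}$ terms and the second at most $2\lambda^n$. The total cost is
\[
\Ot\big(2^n3^k+3^n+m(2^{3n/4}+\lambda^n)\big).
\]
The numbers $3^{12/25}=1.6944\ldots$, $3/2$ and $2^{3/4}=1.6817\ldots$ are all smaller than $\lambda=1.6951\ldots$. This proves Theorem~\ref{thm:circuit}.

It remains to bound the bit lengths for $L$-bit inputs. In the constructions below, the circuit has depth $O(n)$, and every node except the outputs has in-degree at most two. It therefore contains at most $(m2^n)^{O(1)}$ paths. Along any path, all weights are $O(1)$-bit dyadic, with at most two exceptions. The exceptions are coefficients from Lemma~\ref{lem:split}, amplitudes of $\psi$, or products of the two, and they are $O(L+n)$-bit dyadic. Every value that arises in a forward or backward run is a sum, over some set of paths, of an input times the product of the weights. Hence it is $O(L+n+\log m)$-bit dyadic. This completes the proof of Theorem~\ref{thm:pauli}(a). \qed

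\subsection{Proof of Lemma~\ref{lem:split}}

A string $v$ lies in $V_S$ exactly when $p-2|v_S|>k$. Therefore
\[
|V_S|\le\sum_{v\in\{0,1\}^n}2^{\,p-2|v_S|-k}=2^{n-p-k}\Big(2+\frac12\Big)^p=2^{n-k}\Big(\frac54\Big)^p\le\lambda^n .
\]

Let $g=g_{a,k}$ be the polynomial \eqref{eq:newton} with $a=\lceil(p-k)/2\rceil$. Put $\beta_{p,l}=(-1)^l-g(l)$. Every integer $l$ with $(p-k)/2\le l\le(p+k)/2$ lies in $\{a,\dots,a+k\}$, so $\beta_{p,l}=0$ for such $l$. Thus $\beta_{p,|v_S|}=0$ unless $v\in V_S\cup\overline V_S$.

We have $|v_S|=\frac12\sum_{j\in S}(1-(-1)^{v_j})$. Hence $g(|v_S|)$ is a symmetric polynomial of degree at most $k$ in the signs $(-1)^{v_j}$, $j\in S$. Its Fourier expansion is
\[
g(|v_S|)=\sum_{J\subseteq S,\ |J|\le k}\alpha_{p,|J|}(-1)^{|v_J|},\qquad
\alpha_{p,j}=2^{-p}\sum_{l_1=0}^{j}\sum_{l_2=0}^{p-j}(-1)^{l_1}\binom{j}{l_1}\binom{p-j}{l_2}g(l_1+l_2).
\]
Substituting $(-1)^{|v_S|}=g(|v_S|)+\beta_{p,|v_S|}$ into \eqref{eq:spectral} gives \eqref{eq:split}. The claims on the coefficients follow from these formulas and the bound on $g$. \qed

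\subsection{Proof of Lemma~\ref{lem:table}}

Say that a word $c\in\Gamma^n$ \emph{covers} $P$ if $P=P_{c,J}$ for some $J$. For a single word, all amplitudes $\bk{\phi}{c,v}$ are obtained from $\bar\phi$ by a tensor product of $2\times2$ matrices. Multiply each by the number $\bk{c,v}{\psi}$, which is computed in the same way, and apply the unnormalized Walsh--Hadamard transform. By \eqref{eq:spectral}, the result is $\phi^\dagger P_{c,J}\psi$ for all $J$. The circuit for one word thus has size $O(n2^n)$.

It remains to find $\Ot(3^k)$ words that cover all observables of weight at most $k$, and to find them within the time bound. Divide the qubits into two blocks of at most $\lceil n/2\rceil$ qubits. Each block carries at most $2^{n+1}$ observables.

Fix a block and a weight $j\le k$. A uniformly random word on the block covers a given observable of weight $j$ with probability $3^{-j}$. Choose the letters one at a time, never decreasing the conditional expectation of the number of newly covered observables of weight $j$. Each conditional expectation is computed by scanning the observables of the block. In $\Ot(2^n)$ operations, this yields a word that covers at least a fraction $3^{-j}$ of those not yet covered. After $2n3^j$ rounds, at most $2^{n+1}\exp(-2n)<1$ remain.

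For every pair $(j_1,j_2)$ with $j_1+j_2\le k$, concatenate each word chosen for weight $j_1$ on the first block with each word chosen for weight $j_2$ on the second. This gives a covering family of $O(n^43^k)$ words in $\Ot(2^n3^k)$ operations. Finally, run through all pairs $(c,J)$ with $c$ in the family and $|J|\le k$. Store the corresponding nodes in a trie indexed by the letters of $P_{c,J}$. \qed

\subsection{Proof of Lemma~\ref{lem:amp}}

We treat $V_S$. The same argument with the eigenvector labels $0$ and $1$ exchanged treats $\overline V_S$, using a second table.

The shared table consists of the $3^n$ overlaps $\bk{\phi}{\tilde c,0^n}$, $\tilde c\in\Gamma^n$. It is obtained from $\bar\phi$ by the $n$th tensor power of a $3\times2$ matrix.

For $s\in\Gamma$, put $s^{(0)}=s$, and let $s^{(1)}$ be the next letter in the cycle $X\to Y\to Z\to X$. Eigenvectors of different Pauli matrices have overlap of squared modulus $1/2$. So $\ket{s^{(0)},0}$ and $\ket{s^{(1)},0}$ form a basis of $\C^2$, and
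\begin{equation}\label{eq:change}
\ket{s,1}=a_s\ket{s^{(0)},0}+b_s\ket{s^{(1)},0}.
\end{equation}
Pairing \eqref{eq:change} with $\bra{s,1}$ and $\bra{s,0}$ gives $b_s=2\bk{s^{(1)},0}{s,1}$ and $a_s=-b_s\bk{s,0}{s^{(1)},0}$. Both are $O(1)$-bit dyadic.

Now fix $c$ and $S$. For $0\le j\le n$ and $v\in V_S$, define
\[
F_j(v)=\phi^\dagger\Big(\bigotimes_{l\le j}\ket{c_l,v_l}\otimes\bigotimes_{l>j}\ket{c_l^{(v_l)},0}\Big).
\]
Each $F_0(v)$ is an entry of the shared table, and $F_n(v)=\bk{\phi}{c,v}$ is the required amplitude. Let $v^{-j}$ denote $v$ with its $j$th bit set to zero. Applying \eqref{eq:change} to the $j$th factor gives
\[
F_j(v)=\begin{cases}
F_{j-1}(v),& v_j=0,\\
a_{c_j}F_{j-1}(v^{-j})+b_{c_j}F_{j-1}(v),& v_j=1.
\end{cases}
\]
Clearing a bit cannot increase $|v_S|$, so $v^{-j}\in V_S$. The recursion therefore never leaves $V_S$, and it adds $O(n|V_S|)$ nodes and edges. \qed

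\subsection{Proof of Theorem~\ref{thm:pauli}(b)}

Let $\mathcal U=\{u\in\{0,1\}^n:|u|\le n/4\text{ or }|u|\ge3n/4\}$. Then
\[
|\mathcal U|\le2\sum_{u\in\{0,1\}^n}3^{\,n/4-|u|}=2\lambda'^{\,n}.
\]
For $\epsilon\in\{0,1\}$, let $a_\epsilon$ be the least integer with $2a_\epsilon+\epsilon>n/4$, and put
\[
h_\epsilon(l)=\ii^{\epsilon}\,g_{a_\epsilon,\lfloor n/4\rfloor}\Big(\frac{l-\epsilon}2\Big),\qquad
h(l)=\frac{1+(-1)^l}2\,h_0(l)+\frac{1-(-1)^l}2\,h_1(l).
\]
An integer $l$ of parity $\epsilon$ with $n/4<l<3n/4$ has the form $2(a_\epsilon+j)+\epsilon$ with $0\le j<n/4$. Hence $h(l)=\ii^l$ for such $l$, and the function $v\mapsto\ii^{|v|}-h(|v|)$ is supported on $\mathcal U$.

The functions $h_\epsilon(|v|)$ have Fourier frequencies of weight at most $n/4$, and multiplication by $(-1)^{|v|}$ complements every frequency. So the Fourier transform of $h(|v|)$ is also supported on $\mathcal U$. We obtain
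\begin{equation}\label{eq:chirp}
\ii^{|v|}=\sum_{u\in\mathcal U}\Big(\alpha'_{|u|}(-1)^{u\cdot v}+\beta'_{|u|}\,\mathbf 1[v=u]\Big).
\end{equation}
The values $h(0),\dots,h(n)$ are Gaussian integers of modulus $2^{O(n)}$. As in Lemma~\ref{lem:split}, the coefficients in \eqref{eq:chirp} are therefore $O(n)$-bit dyadic and computable in polynomial time.

Up to a power of $\ii$, each observable equals $X^aZ^b$ for some $a,b\in\{0,1\}^n$, where $X^a\ket x=\ket{x\oplus a}$ and $Z^b\ket x=(-1)^{b\cdot x}\ket x$. We have $(-1)^{b\cdot x}=\ii^{|x\oplus b|-|x|-|b|}$. Let $\Lambda$ be the diagonal matrix with entries $\ii^{-|x|}$. Taking $v=x\oplus b$ in \eqref{eq:chirp} gives
\[
X^aZ^b=\ii^{-|b|}\sum_{u\in\mathcal U}\Big(\alpha'_{|u|}(-1)^{u\cdot b}X^aZ^u+\beta'_{|u|}\ket{u\oplus b\oplus a}\bra{u\oplus b}\Big)\Lambda .
\]

Process the strings $u\in\mathcal U$ one at a time, adding their contributions to the output. The second term has one nonzero entry, so it costs $O(n)$ operations per observable in either product. For the first term, put $\chi=Z^u\Lambda\psi$.
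\begin{itemize}
\item The first product needs $\phi^\dagger X^a\chi=\sum_x\bar\phi(x\oplus a)\chi(x)$. For all $a$ together, this is one convolution on $\{0,1\}^n$.
\item The second product needs $\sum_a z(a)X^a\chi$, where $z(a)$ collects the weights and phases of the observables with flip pattern $a$. Forming $z$ costs $O(nm+2^n)$, and the sum is again one convolution.
\end{itemize}
A convolution takes three Walsh--Hadamard transforms. Each $u$ therefore costs $O(n(m+2^n))$ operations, and the same $O(m+2^n)$ storage is reused. For $L$-bit inputs, every intermediate value is a sum of at most $m2^{O(n)}$ numbers that are $O(L+n)$-bit dyadic. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with the only consequence of restricted isometry that the convergence analysis uses. For Hermitian $E$, the norm $\|E\|_{(2r)}$ is the maximum of $\ip EW$ over Hermitian $W$ of rank at most $2r$ with $\|W\|_F=1$. For Hermitian $U,W$ of rank at most $2r$, polarization gives
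\[
|\ip UW-\ip{\M(U)}{\M(W)}|\le\delta_{4r}\|U\|_F\|W\|_F .
\]
For $\rho\in\D$, put $\Delta=\rho-\rs$ and $E=\Delta-\M^\dagger\M(\Delta)+\M^\dagger(e)$. Then
\begin{equation}\label{eq:E}
\nabla f(\rho)=\Delta-E,\qquad\|E\|_{(2r)}\le\delta_{4r}\|\Delta\|_F+\nu .
\end{equation}

Abbreviate $\sigma_j=\sigma_j(\rs)$. The next lemma is proved in the following subsection.

\begin{lemma}[Descent]\label{lem:descent}
Let $\rs$ have rank $r$, let $\delta_{4r}\le1/25$, and let $A\in\mathcal C$. Put $h=\dist(A,\As)$ and $x=\|AA^\dagger-\rs\|_F$. Then $x^2\ge\frac45\sigma_rh^2$. If moreover $h^2\le\sigma_r/25$ and $0<\eta\le1/(16\sigma_1)$, then $A^+=\Pi_{\mathcal C}(A-\eta\nabla f(AA^\dagger)A)$ satisfies
\begin{equation}\label{eq:descent}
\dist(A^+,\As)^2\le\Big(1-\frac{\eta\sigma_r}5\Big)h^2+\frac94\eta\nu^2 .
\end{equation}
\end{lemma}

\emph{Part (i).} Each $\Omega$ is independent of the current iterate. By a union bound, the conclusion of Lemma~\ref{lem:init} holds in all $T_0$ passes with probability at least $1-T_04^{-n}$. We have $\|\rho_0-\rs\|_F\le1$, and
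\[
\tfrac{11}{25}\big(2^{-t}+20\nu\big)+11\nu\le2^{-t-1}+20\nu .
\]
The claim follows by induction.

\emph{Part (ii).} By part (i), $\|\rho_{T_0}-\rs\|_F\le\sigma_r/16+\sigma_r/10\le\sigma_r/6$. The first inequality of Lemma~\ref{lem:descent} gives $\dist(A_{T_0},\As)^2\le\frac54\cdot\frac{\sigma_r}{36}\le\frac{\sigma_r}{25}$. Also $\frac56\sigma_1\le\sigma_1(\rho_{T_0})\le\frac76\sigma_1$, so
\[
\frac1{24\sigma_1}\le\eta\le\frac1{16\sigma_1}.
\]
The right side of \eqref{eq:descent} is a convex combination of $h^2$ and $45\nu^2/(4\sigma_r)$, and the latter is at most $\sigma_r/25$. The hypothesis $h^2\le\sigma_r/25$ therefore persists. Iterating \eqref{eq:descent}, with $\eta\sigma_r/5\ge1/(120\tau)$, proves the claim.

\emph{Part (iii).} The Hermitian matrices that vanish outside their first $r$ rows and first $r$ columns have rank at most $2r$. They form a real space of dimension $2rd-r^2\ge rd$, on which $\M$ is injective. Hence $m\ge rd$.

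The residual $\M(\rho_t)-y$ takes $r$ products of the first kind in \eqref{eq:products}, one for each column of $A_t$. Once it is known, applying $\nabla f(\rho_t)$ to a vector takes one product of the second kind, and applying $\rho_t$ takes $O(rd)$ operations. The second loop applies the gradient to $r$ vectors per iteration. The first loop applies $B$ to $2r(4n+3)$ vectors per iteration. The remaining work is a thin QR factorization, a $2r\times2r$ eigendecomposition and products of thin matrices, which cost $O(dr^2)$. An iteration thus takes $O(nr)$ of the products \eqref{eq:products} and $O(nrm)$ further operations. Outside those products it stores $O(m+rd)$ numbers. Theorem~\ref{thm:pauli} now gives both bounds. \qed

\subsection{Proof of Lemma~\ref{lem:descent}}

We follow \cite{tu}. Replace $\As$ by $\As R$, where $R$ is the unitary factor in a polar decomposition of $\As^\dagger A$. Then $\As^\dagger A\succeq0$, and $H=A-\As$ has $\|H\|_F=h$. Put $\Sigma=\As^\dagger\As$, $K=H^\dagger H$ and $N=\As^\dagger H$. The matrix $N$ is Hermitian, and $N+\Sigma\succeq0$. Expanding $\Delta=\As H^\dagger+H\As^\dagger+HH^\dagger$ gives
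\begin{align*}
x^2&=2\Tr(\Sigma K)+2\Tr(N^2)+4\Tr(NK)+\Tr(K^2)\\
&=\|K+\sqrt2N\|_F^2+(4-2\sqrt2)\Tr\big((N+\Sigma)K\big)+(2\sqrt2-2)\Tr(\Sigma K)\ \ge\ \tfrac45\sigma_rh^2 .
\end{align*}

Now assume $h^2\le\sigma_r/25$. Then $\|HH^\dagger\|_F\le h^2\le h\sqrt{\sigma_r}/5\le x/4$ and $\|A\|\le\frac65\sqrt{\sigma_1}$. Let $G=\nabla f(AA^\dagger)$. The Hermitian matrix $HA^\dagger+AH^\dagger=\Delta+HH^\dagger$ has rank at most $2r$ and Frobenius norm at most $5x/4$. By \eqref{eq:E},
\[
2\operatorname{Re}\ip{GA}{H}=\ip{\Delta-E}{\Delta+HH^\dagger}\ge\tfrac34x^2-\tfrac54x\big(\tfrac{x}{25}+\nu\big)\ge\tfrac12x^2-2\nu^2 .
\]
The last step uses $\frac54x\nu\le\frac15x^2+2\nu^2$. Since $A$ has rank at most $r$, we also have
\[
\|GA\|_F^2\le\|G\|_{(2r)}^2\|A\|^2\le\tfrac{36}{25}\sigma_1\big(\tfrac{26}{25}x+\nu\big)^2\le4\sigma_1(x^2+\nu^2).
\]
The set $\mathcal C$ is convex and contains $\As$, so projecting onto it does not increase the distance to $\As$. Hence
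\[
\dist(A^+,\As)^2\le\|H-\eta GA\|_F^2\le h^2-\eta\big(\tfrac12x^2-2\nu^2\big)+\tfrac\eta4(x^2+\nu^2)=h^2-\tfrac\eta4x^2+\tfrac94\eta\nu^2 .
\]
Together with $x^2\ge\frac45\sigma_rh^2$, this is \eqref{eq:descent}. \qed

\section{Initialization}\label{app:init}

We first record a version of the power scheme bound of \cite{hmt}. It needs no spectral gap.

\begin{lemma}\label{lem:range}
Let $B\in\C^{d\times d}$ be Hermitian, let $1\le\ell<d$, and let $q=4n+2$. Let $\Omega\in\C^{d\times\ell}$ have independent standard complex Gaussian entries. With probability at least $1-d^{-2}$, every orthogonal projector $\Pi$ whose range contains that of $B^q\Omega$ satisfies $\|(I-\Pi)B\|\le2\sigma_{\ell+1}(B)$.
\end{lemma}

\begin{proof}
Write $B=U_1D_1U_1^\dagger+U_2D_2U_2^\dagger$, where $[U_1,U_2]$ is unitary and $D_1$ holds the $\ell$ eigenvalues of largest modulus. The matrices $\Omega_j=U_j^\dagger\Omega$ are standard Gaussian, and $\Omega_1$ is almost surely invertible. Since $(I-\Pi)B^q\Omega=0$,
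\[
(I-\Pi)B^q=(I-\Pi)\big(B^q-B^q\Omega\Omega_1^{-1}U_1^\dagger\big)=(I-\Pi)U_2D_2^q\big(U_2^\dagger-\Omega_2\Omega_1^{-1}U_1^\dagger\big).
\]

By Markov's inequality, $\|\Omega_2\|_F^2\le2d^3\ell$ except with probability $d^{-2}/2$. The norm of the $j$th row of $\Omega_1^{-1}$ is the reciprocal of the distance from the $j$th column of $\Omega_1$ to the span of the other columns. The square of this distance is exponentially distributed with mean one, so it is below $1/(2\ell d^2)$ with probability at most $1/(2\ell d^2)$. Thus $\|\Omega_1^{-1}\|_F^2\le2\ell^2d^2$ except with probability $d^{-2}/2$. When both bounds hold,
\[
\|(I-\Pi)B^q\|\le(1+2d^4)\,\sigma_{\ell+1}(B)^q\le\big(2\sigma_{\ell+1}(B)\big)^q .
\]
For a unit vector $z$ with $\Pi z=0$, Jensen's inequality gives $\|Bz\|_2^{2q}=(z^\dagger B^2z)^q\le z^\dagger B^{2q}z=\|B^qz\|_2^2$. Hence $\|(I-\Pi)B\|^q\le\|(I-\Pi)B^q\|$, which proves the lemma.
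\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:init}]
Let $\Pi=QQ^\dagger$ and $\widetilde B=\Pi B\Pi$. By construction $\rho_{t+1}\in\D$. We first check that it is a nearest point of $\D$ to $\widetilde B$. Let $\tilde\mu_1\ge\dots\ge\tilde\mu_d$ be the eigenvalues of $\widetilde B$. If $\rho\in\D$ has largest eigenvalues $p'_1\ge\dots\ge p'_r$, the Hoffman--Wielandt inequality gives
\[
\|\rho-\widetilde B\|_F^2\ge\sum_{j\le r}(p'_j-\tilde\mu_j)^2+\sum_{j>r}\tilde\mu_j^2 ,
\]
with equality when the eigenvectors match. Under the constraints $p'_j\ge0$ and $\sum_jp'_j\le1$, the right side is minimized by the thresholding rule in \eqref{eq:ritz}. Only positive eigenvalues survive that rule. The positive eigenvalues of $\widetilde B$ are those of $Q^\dagger BQ$, with eigenvectors related by $Q$. This proves the claim.

By \eqref{eq:E}, $B=\rs+E$, where
\[
\xi:=\|E\|_{(2r)}\le\delta_{4r}\|\rho_t-\rs\|_F+\nu .
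\]
Since $\rs$ has rank at most $r$, Weyl's inequality gives $\sigma_{2r+1}(B)\le\sigma_{r+1}(E)\le\xi/\sqrt r$. By Lemma~\ref{lem:range} with $\ell=2r$, we have $\|(I-\Pi)B\|\le2\xi/\sqrt r$ with probability at least $1-4^{-n}$. Assume this event.

Let $\Pi_\star$ be the projector onto the range of $\rs$. From $\rs=(B-E)\Pi_\star$ we get
\[
\|(I-\Pi)\rs\|_F\le\sqrt r\,\|(I-\Pi)B\|+\|E\Pi_\star\|_F\le3\xi .
\]
The two terms in $\rs-\Pi\rs\Pi=(I-\Pi)\rs+\Pi\rs(I-\Pi)$ are orthogonal, and each has Frobenius norm at most $3\xi$. Therefore
\[
\|\widetilde B-\rs\|_{(2r)}\le\|\Pi E\Pi\|_{(2r)}+\|\rs-\Pi\rs\Pi\|_F\le(1+3\sqrt2)\,\xi .
\]

Finally, let $\Delta^+=\rho_{t+1}-\rs$, a Hermitian matrix of rank at most $2r$. Expanding $\|\rho_{t+1}-\widetilde B\|_F^2\le\|\rs-\widetilde B\|_F^2$ gives
\[
\|\Delta^+\|_F^2\le2\ip{\Delta^+}{\widetilde B-\rs}\le2(1+3\sqrt2)\,\xi\,\|\Delta^+\|_F .
\]
Since $2(1+3\sqrt2)<11$, the lemma follows.
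\end{proof}

\end{document}
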